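\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}

\newcommand{\sK}{\mathcal K}
\newcommand{\sL}{\mathcal L}
\newcommand{\sS}{\mathcal S}
\newcommand{\sD}{\mathcal D}
\newcommand{\sE}{\mathcal E}
\newcommand{\fa}{\mathfrak a}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\nb}{\mathbf n}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\jb}[1]{\langle #1 \rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pol}{pol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Order Barriers for Operator-Valued Riccati Equations]{Order Barriers for the Finite Element Approximation of Operator-Valued Riccati Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

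\begin{document}

\begin{abstract}
Cheung's high-order finite element estimates for Riccati equations assume that the actuator and observation functions satisfy boundary compatibility conditions whose number grows with the polynomial degree $k$. We determine what happens for smooth functions without these conditions. We treat the algebraic equation, with one input and one output, on quasi-uniform meshes. For the Neumann heat equation on a smooth domain, suppose that the normal derivatives of the two functions are not orthogonal on the boundary. Then the Riccati operator converges with exact order $\min(k+1,5)$ and the functional gain with exact order $\min(k+1,13/2)$. Under the analogous hypothesis we find the exact orders when any finite number of compatibility conditions hold. For a weakly damped string with constant actuator and observation functions, we prove that the gain is infinitely smooth, and yet for every $k\ge3$ the error of the Galerkin gain lies between constant multiples of $h^{9/2}$ and $h^{7/2}$. The order $7/2$ is attained on a suitable family of meshes.
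\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The feedback that minimizes $\int_0^\infty (|Cx|^2+|u|^2)\,dt$ for a system $\dot x=Ax+Bu$ is $u=-\sK x$, where $\sK=B^*P$ and $P$ solves the algebraic Riccati equation (ARE)
$$
A^*P+PA-PBB^*P+C^*C=0 .
$$
When the system is a partial differential equation, one replaces it by a finite element model and solves a matrix equation for approximations $P_h$ and $\sK_h$. Large matrix Riccati equations are expensive, which makes elements of high degree attractive. The subject of this work is how much a high degree can achieve.

\subsection{Error Estimates for Operator-Valued Riccati Equations}

Convergence of Galerkin approximations for parabolic systems was established by Banks and Kunisch \cite{BK}. Ito \cite{Ito} obtained the rate $\mathcal O(h)$, and Kroller and Kunisch \cite{KK} improved it to $\mathcal O(h^2|\log h|)$. The theory for analytic semigroups, including unbounded control operators, is developed in \cite[Chapter 4]{LT}. Estimates of second order in $h$, up to a logarithm, have since been proved for multiscale methods \cite{MPS} and for full discretizations \cite{HSA}.

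Higher orders were obtained by Burns and Cheung \cite{BC}, who derived the rate $\mathcal O(h^{k+1})$ for elements of degree $k$ in the parabolic case, under regularity assumptions on the coefficient operators. The closest work to ours is that of Cheung \cite{Cheung}, whose estimate for the ARE has the form
\begin{equation}\label{eq:cheung}
\norm{P-P_h}_{\sL(H)}\lesssim\int_0^\infty e^{-\alpha t}\norm{S(t)-S_h(t)}_{\sL(K,H)}dt .
\end{equation}
Here $S$ and $S_h$ are the exact and approximate semigroups, and $K$ is a compactly embedded space containing the ranges of the coefficient operators. This yields the order $k+1$ for a thermal problem and the order $k$ for a weakly damped wave problem. In both cases the actuator function $b$ and the observation function $q$ are required to satisfy boundary conditions on their derivatives up to order $k+3$. An experiment in \cite{Cheung} with Gaussian $b$ and $q$, which violate these conditions, shows the rate $h^{0.9}$ for quadratic elements.

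The boundary conditions enter through the semigroup estimate. It is therefore not clear whether the Riccati equation needs them, or how many it needs. The results quoted above are upper bounds, and we know of no earlier result that answers these questions.

\subsection{Contributions of This Work}

We study the two model problems of \cite{Cheung} on an infinite horizon, with one input, one output, smooth $b$ and $q$, and quasi-uniform meshes.

Consider first the Neumann problem for $\Lambda=-\Delta+\beta$, $\beta>0$, on a smooth domain in any dimension. Suppose that $\partial_\nb\Lambda^jq=0$ on the boundary $\Gamma$ for $j<m$, and that $\partial_\nb\Lambda^jb=0$ for $j<\ell$. The case $m=\ell=0$ imposes nothing. Theorem \ref{thm:heat} states that
\begin{equation}\label{eq:introheat}
\norm{P-P_h}\asymp h^{\min(k+1,\;4m+5)},\qquad
\norm{\sK-\sK_h}\asymp h^{\min(k+1,\;4m+2\ell+13/2)} .
\end{equation}
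The upper bounds always hold. The lower bounds hold if $\int_\Gamma(\partial_\nb\Lambda^mq)(\partial_\nb\Lambda^\ell b)\ne0$, and they apply to every approximation from the finite element space.

Thus the gain converges at the optimal order \emph{without any compatibility condition} for $k\le5$, and in general it does not for $k\ge6$. The obstruction is a singularity $\delta^6\log\delta$ of the gain, where $\delta$ is the distance to $\Gamma$. For $k\geq 3$ these orders are out of reach of \eqref{eq:cheung}: if $\partial_\nb q\not\equiv0$, its right side is at least a multiple of $h^{7/2}$ for every choice of $K$. We also show that the asymptotic order in the Gaussian experiment is at least $3$.

The wave problem has a barrier of a different kind. Take the string $v_{tt}+\gamma v_t=v_{xx}+u(t)$ on $(0,1)$ with fixed ends, $0<\gamma<2\pi$, and output $\int_0^1v\,dx$. Theorem \ref{thm:wave} states that its functional gain is $C^\infty$ on $[0,1]$, so that the finite element space approximates it with order $k+1$. Nevertheless, for every $k\ge3$ and every quasi-uniform family of meshes,
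\begin{equation}\label{eq:introwave}
h^{9/2}\lesssim\norm{\sK-\sK_h}\lesssim h^{7/2},
\end{equation}
and the upper bound is attained by some family. For $k\ge4$ the Galerkin gain is therefore not quasi-optimal on any such family. The discrete semigroups in this example are uniformly exponentially stable. So the effect is distinct from the loss of uniform stability and observability described in \cite{BIW,Zuazua}.

\subsection{Organization of the Paper}

Section \ref{sec:setting} collects the classical identities on which the proofs rest. Section \ref{sec:heat} treats the thermal problem and Section \ref{sec:wave} the wave problem. Each derives the regularity of the gain, then the upper and lower bounds, and ends with its main theorem. Three technical lemmas are proved in the appendix.

\section{Problem Setting}\label{sec:setting}

\subsection{Notation}

All data are real. Inner products $(\cdot,\cdot)$ are extended \emph{bilinearly} to complex vectors, while norms keep their usual meaning. For functions, $\norm{\cdot}$ and $\norm{\cdot}_\sigma$ are the norms of $L^2$ and $H^\sigma$. We write $x\otimes y$ for the operator $w\mapsto(y,w)x$, and $\jb s:=|1+s|$. The polynomial degree is $k$, and
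$$ r:=k+1 . $$
The mesh size $h$ is always sufficiently small. Constants in $\lesssim$, $\asymp$ and $\mathcal O$ may depend on the data, on $k$ and on the regularity constants of the mesh family. They do not depend on $h$ or on frequency variables.

If $f$ and $g$ are the Laplace transforms of $\check f,\check g\in L^2(0,\infty)$, we set
$$
[f,g]:=\frac1{2\pi}\int_{\mathbb R}f(-\ii\omega)g(\ii\omega)\,d\omega=\int_0^\infty\check f\,\check g\,dt .
$$
By Cauchy's estimate, for each fixed $i\ge0$,
\begin{equation}\label{eq:rational}
\big|[(1+s)^{-i-1},g]\big|=|g^{(i)}(1)|/i!\lesssim\sup_{|s-1|\le1/2}|g(s)| .
\end{equation}

\subsection{The Riccati Equation in the Frequency Domain}

Let $A$ generate an exponentially stable semigroup on a Hilbert space $H$, let $B\in H$, and let $C$ be a bounded functional. We use the following standard facts \cite[Chapter 6]{CZ}. There is a unique bounded self-adjoint $P\ge0$ such that, with $\sK x:=(PB,x)$,
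\begin{equation}\label{eq:are}
(PAx,y)+(Px,Ay)+Cx\,Cy-\sK x\,\sK y=0\qquad\forall x,y\in\sD(A).
\end{equation}
The optimal cost from the state $x$ is $(Px,x)$, and $A-B\sK$ generates an exponentially stable semigroup. Define
$$
G(s):=C(s-A)^{-1}B,\qquad W(s):=1+\sK(s-A)^{-1}B,\qquad Y(s):=G(s)/W(s).
$$
The same objects for a Galerkin system carry the subscript $h$.

Part (a) below is Kalman's return difference identity \cite{Kalman}. The computation of $\sK$ from the spectral factor $W$ is also classical; see \cite{CW}.

\begin{proposition}\label{prop:freq}
\leavevmode
\begin{enumerate}[(a)]
\item If $\pm s$ are in the resolvent set of $A$, then $W(s)W(-s)=1+G(s)G(-s)$.
\item If $Ax=-sx$ with $\re s>0$, then $\sK x=Y(s)\,Cx$.
\item We have $|W(s)|\ge1$ for $\re s\ge0$, and for $\re s>0$
$$\log W(s)=\frac1{2\pi}\int_{\mathbb R}\frac{\log(1+|G(\ii\omega)|^2)}{s-\ii\omega}\,d\omega .$$
\item For $s>0$ and real $x$, we have $(1+\sup_\omega|G(\ii\omega)|^2)\,(Px,x)\ge2s\,|C(s-A)^{-1}x|^2$.
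\end{enumerate}
\end{proposition}

\begin{proof}
Take $y=(s-A)^{-1}B$ in \eqref{eq:are}. Since $Ay=sy-B$, we obtain
$$((A+s)x,Py)=W(s)\,\sK x-G(s)\,Cx .$$
This gives (b). The choice $x=(-s-A)^{-1}B$ makes the left side equal to $1-W(s)$ and gives (a).

Both $W$ and $1/W=1-\sK(s-A+B\sK)^{-1}B$ are bounded and analytic for $\re s\ge0$, and $|W|^2=1+|G|^2$ on the imaginary axis. The maximum principle and the Schwarz integral formula give (c). There is no additive constant because $W>0$ on the positive axis.

For (d), the uncontrolled output $y_0$ is the controlled output minus the response to the control. Hence $\norm{y_0}_{L^2}^2\le(1+\sup|G|^2)(Px,x)$. The Laplace transform of $y_0$ is $C(s-A)^{-1}x$, and its modulus is at most $\norm{y_0}_{L^2}/\sqrt{2s}$.
\end{proof}

\subsection{Galerkin Approximation of the Resolvent}

In both model problems, $L$ is the positive self-adjoint operator in $L^2$ associated with an $H^1$-coercive symmetric form $\fa$, and $V_h$ is a conforming finite element space. Let $L_h$ be the operator of $\fa$ on $V_h$. Let $\pi_h$ and $R_h$ be the $L^2$ and Ritz projections onto $V_h$. For $v\in H^\sigma$ in the form domain we have the usual estimates
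\begin{equation}\label{eq:ritz}
\norm{(I-R_h)v}\lesssim h\norm{(I-R_h)v}_1\lesssim h^\sigma\norm v_\sigma,\qquad1\le\sigma\le r .
\end{equation}
For $v\in L^2$ and $z\in\mathbb C\setminus(-\infty,0)$, put
$$
u_v(z):=(z+L)^{-1}v,\qquad e_v(z):=u_v(z)-(z+L_h)^{-1}\pi_hv,\qquad\rho_v(z):=(I-R_h)u_v(z).
$$
We use the standard splitting of the error by the Ritz projection \cite{Thomee}.

\begin{proposition}\label{prop:galerkin}
For $v,w\in L^2$,
\begin{equation}\label{eq:galerkin}
e_v=\rho_v-z(z+L_h)^{-1}\pi_h\rho_v,\qquad(e_v,w)=\fa(\rho_v,\rho_w)+z(e_v,\rho_w).
\end{equation}
In particular, $\norm{e_v}\le\norm{\rho_v}$ when $\re z\ge0$.
\end{proposition}

\begin{proof}
We have $z(e_v,\chi)+\fa(e_v,\chi)=0$ and $\fa(\rho_v,\chi)=0$ for $\chi\in V_h$, and $e_v-\rho_v\in V_h$. This gives the first identity. The second follows from $(e_v,w)=z(e_v,u_w)+\fa(e_v,u_w)$ by the same orthogonality relations. Finally, $e_v=(I-\pi_h)\rho_v+L_h(z+L_h)^{-1}\pi_h\rho_v$ is an orthogonal sum.
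\end{proof}

\section{Exact Orders for a Thermal Control Problem}\label{sec:heat}

\subsection{Problem Definition}\label{sec:heatdef}

Let $\Omega\subset\mathbb R^d$ be a bounded domain with $C^\infty$ boundary $\Gamma$ and outer normal $\nb$. If $d=1$, it is an interval and $\Gamma$ carries the counting measure. Let $\Lambda:=-\Delta+\beta$ with $\beta>0$, and let $L$ be its Neumann realization in $H=L^2(\Omega)$. We take
$$A=-L,\qquad B=b,\qquad Cx=(q,x).$$
A constant diffusivity and a weight on the control can be removed by scaling. The functional gain is $\kappa:=Pb$.

The space $V_h$ consists of the restrictions to $\Omega$ of the continuous piecewise polynomials of degree $k\geq1$ on a shape-regular, quasi-uniform simplicial mesh covering $\overline\Omega$. As in \cite{Cheung}, there is no geometric error: all integrals are taken over $\Omega$. Then \eqref{eq:ritz} follows from Sobolev extension, quasi-interpolation and duality. The Galerkin system has $A_h=-L_h$ and $B_h=\pi_hb$. We extend $P_h$ by zero on $V_h^\perp$ and put $\kappa_h:=P_hb$.

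The smooth functions that satisfy $m\ge0$ compatibility conditions form the space
$$
\sS_m:=\{v\in C^\infty(\overline\Omega):\partial_\nb\Lambda^jv=0\text{ on }\Gamma\text{ for }0\le j<m\}=C^\infty(\overline\Omega)\cap\sD(L^m).
$$
Throughout this section $q\in\sS_m$ and $b\in\sS_\ell$. We set
$$
\varphi_q:=\partial_\nb\Lambda^mq,\qquad\varphi_b:=\partial_\nb\Lambda^\ell b,\qquad J:=\int_\Gamma\varphi_q\varphi_b ,
$$
$$
a:=m+\tfrac34,\quad a':=\ell+\tfrac34,\quad\mu:=2+4a=4m+5,\quad\nu:=2+4a+2a'=4m+2\ell+\tfrac{13}2,
$$
and $r_*:=\min(r,\nu)$. Note that $r\ne\nu$.

Let $\delta:=\dist(\cdot,\Gamma)$. A smooth function on $\Gamma$ is extended to $\overline\Omega$ so that it is smooth, constant along normals near $\Gamma$, and supported in a collar in which $\delta$ is smooth. Let $Q_j$ be the spectral projection of $L$ for $[2^j,2^{j+1})$ if $j\ge1$, and for $(0,2)$ if $j=0$. By elliptic regularity, $\norm v_\sigma\lesssim\|L^{\sigma/2}v\|$ on $\sD(L^{\sigma/2})$ for all $\sigma\ge0$. Lemma \ref{lem:layer} gives
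\begin{equation}\label{eq:tails}
\norm{Q_jq}\lesssim2^{-ja},\qquad\norm{Q_jb}\lesssim2^{-ja'} .
\end{equation}

\subsection{The Boundary Singularity of the Functional Gain}

\begin{lemma}\label{lem:gain}
\leavevmode
\begin{enumerate}[(a)]
\item We have $\norm{Q_j\kappa}\lesssim2^{-j(a+1)}$. Moreover $\kappa=\kappa'+\kappa''$ with $\kappa'\in\sS_{m+1}$ and $\norm{Q_j\kappa''}\lesssim2^{-j\nu/2}$.
\item With $N:=\nu-\frac12=4m+2\ell+6$,
$$\kappa-(-1)^m\frac{2J}{\pi N!}\,\varphi_q\,\delta^N\log\delta\ \in\ H^{\nu+1/4}(\Omega).$$
\end{enumerate}
\end{lemma}

\begin{proof}
By Proposition \ref{prop:freq}(b), $\kappa=Y(L)q$. We expand $Y(\lambda)$ for real $\lambda\to\infty$. The symbol $\pol$ stands for a polynomial in $1/\lambda$ without constant term, which may change from line to line. Put $n:=m+\ell+2$.

Let $v=L^mq$ and $w=L^\ell b$. The resolvent identity gives $G(\lambda)=\pol+(-\lambda)^{-m-\ell}(v,u_w(\lambda))$. By Green's formula,
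$$\lambda(v,u_w)=(v,w)-(\Lambda v,u_w)-\int_\Gamma\varphi_qu_w .$$
By Lemma \ref{lem:layer}, $u_w=w/\lambda+\mathcal O(\lambda^{-7/4})$ in $L^2(\Omega)$. The same lemma and the trace inequality $\norm\varrho_{L^2(\Gamma)}^2\lesssim\norm\varrho\norm\varrho_1$ give $u_w=w/\lambda-\lambda^{-3/2}\varphi_b+\mathcal O(\lambda^{-7/4})$ in $L^2(\Gamma)$. Hence
$$G(\lambda)=\pol+(-1)^nJ\lambda^{-n-1/2}+\mathcal O(\lambda^{-n-3/4}).$$
Since $|Y(\lambda)|\le|G(\lambda)|\lesssim1/\lambda$, \eqref{eq:tails} implies the first claim in (a). Lemma \ref{lem:expansion} then gives $W(\lambda)=1+\pol+\mathcal O(\lambda^{-n-3/2})$, and therefore
\begin{equation}\label{eq:Y}
Y(\lambda)=\pol+(-1)^nJ\lambda^{-n-1/2}+\mathcal O(\lambda^{-n-3/4}).
\end{equation}
The functions $L^{-i}q$, $i\ge1$, lie in $\sS_{m+1}$, and $n+\frac12+a=\nu/2$. This proves (a).

For (b), let $F_n(\lambda):=\int_1^\infty s^{-n-1/2}(s+\lambda)^{-1}ds$. We have $F_0=\pi\lambda^{-1/2}+\mathcal O(1/\lambda)$ and $\lambda F_n=\mathrm{const}-F_{n-1}$. Thus $F_n=\pol+(-1)^n\pi\lambda^{-n-1/2}+\mathcal O(\lambda^{-n-1})$. By \eqref{eq:tails} and \eqref{eq:Y}, modulo $H^{\nu+1/4}$,
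$$\kappa\equiv\frac J\pi F_n(L)q=\frac J\pi\int_1^\infty s^{-n-1/2}u_q(s)\,ds .$$
Insert the expansion of $u_q$ from Lemma \ref{lem:layer}. The finite sum contributes a smooth function. The integral of the remainder converges in $H^\sigma$ for $\sigma<2n+2m+3=\nu+\frac12$. With $s=\tau^2$, the boundary layer contributes
$$(-1)^{m+1}\frac{2J}\pi\,\varphi_q\int_1^\infty\tau^{-N-1}e^{-\tau\delta}\,d\tau .$$
Since $N$ is even, this exponential integral equals $-\delta^N\log\delta/N!$ plus an entire function of $\delta$.
\end{proof}

\subsection{Upper Bounds}

For $\re s\ge0$, write $t:=h^2\jb s$ and
$$
\Theta_j=\Theta_j(t):=\begin{cases}t^{r/2},&t\le1,\\ t^{j/2},&t\ge1,\end{cases}
\qquad\qquad E_v(s):=h\norm{\rho_v(s)}_1 .
$$
By \eqref{eq:ritz} and Proposition \ref{prop:galerkin}, $\norm{e_v}\le\norm{\rho_v}\lesssim E_v$.

\begin{lemma}\label{lem:resolvent}
For $\re s\ge0$,
$$
\jb sE_q\lesssim h^r+\jb s^{-a}\Theta_1,\qquad
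\jb sE_b\lesssim h^r+\jb s^{-a'}\Theta_1,\qquad
\jb sE_\kappa\lesssim h^{r_*}+\jb s^{-a-1}\Theta_1 .
$$
Furthermore, $\jb s\,|(e_v(s),b)|\lesssim h^{r_*}+\jb s^{-a-a'}\Theta_2$ for $v\in\{q,\kappa\}$.
\end{lemma}

\begin{proof}
For $|s|\le1$, the bounds for $q$, $b$ and $\kappa'$ follow from elliptic regularity and \eqref{eq:ritz}. For $|s|\ge1$, use Lemma \ref{lem:layer}. Apply \eqref{eq:ritz} to the finite sum with $\sigma=r$. Apply it to the other two terms with $\sigma=r$ if $t\le1$, and with $\sigma=1$ if $t\ge1$. For $\kappa''$, the same two choices on each dyadic block give
$$\jb sE_{\kappa''}\lesssim\sum_j\Theta_1(h^22^j)\,2^{-j\nu/2}\lesssim h^{r_*}.$$

By \eqref{eq:galerkin}, $|(e_v,b)|\lesssim(h^{-2}+|s|)E_vE_b$, so
$$\jb s\,|(e_v,b)|\lesssim(1+t^{-1})\big(h^{r_*}+\jb s^{-a}\Theta_1\big)\big(h^r+\jb s^{-a'}\Theta_1\big).$$
Multiply out. For $t\le1$, use $h^r\le\Theta_1\le t$. For $t\ge1$, use that $\jb s^{-a}\Theta_1$ and $\jb s^{-a'}\Theta_1$ are at most $1$.
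\end{proof}

Next we remove the nonlinearity. Define the Gramians
$$
\Phi(v):=\int_0^\infty e^{-\tau L}v\otimes e^{-\tau L}v\,d\tau,\qquad
\Phi_h(v):=\int_0^\infty e^{-\tau L_h}\pi_hv\otimes e^{-\tau L_h}\pi_hv\,d\tau .
$$
The two Riccati equations say that $P=\Phi(q)-\Phi(\kappa)$ and $P_h=\Phi_h(q)-\Phi_h(\kappa_h)$. Put
$$\widetilde P_h:=\Phi_h(q)-\Phi_h(\kappa).$$
The comparison of $P_h$ with $\widetilde P_h$ is the idea behind the fixed-point arguments of \cite{BC,Cheung}. We need a version in which only the action of $P-\widetilde P_h$ on $b$ appears.

\begin{lemma}\label{lem:stability}
We have $\|P_h-\widetilde P_h\|\lesssim\|(P-\widetilde P_h)b\|$.
\end{lemma}

\begin{proof}
We first check that $\kappa_h\to\kappa$ in $L^2$. Since $\kappa_h=Y_h(L_h)\pi_hq$ and $|Y_h(\lambda)|\le\norm b\norm q/\lambda$, the $\kappa_h$ are bounded in $H^1$. Let $\kappa_0$ be an $L^2$ limit of a subsequence. For $v\in H$,
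$$\int\norm{e_v(\ii\omega)}^2d\omega\lesssim h^2\int\norm{u_v(\ii\omega)}_1^2d\omega\lesssim h^2\norm v^2,$$
so $\Phi_h\to\Phi$ uniformly on bounded sets. Along the subsequence, $P_h\to P_0:=\Phi(q)-\Phi(\kappa_0)$. Then $P_0\ge0$ and $P_0b=\kappa_0$, so $P_0$ solves \eqref{eq:are}. By uniqueness $\kappa_0=\kappa$.

Now put $X:=P_h-\widetilde P_h$, $\eta:=\pi_h(\widetilde P_h-P)b$ and $\bar\kappa:=\frac12(\kappa_h+\pi_h\kappa)$. On $V_h$,
$$L_hX+XL_h=\pi_h\kappa\otimes\pi_h\kappa-\kappa_h\otimes\kappa_h,\qquad\kappa_h-\pi_h\kappa=Xb+\eta .$$
With $M:=L_h+\pi_hb\otimes\bar\kappa$, these combine to
\begin{equation}\label{eq:lyap}
M^*X+XM=-\eta\otimes\bar\kappa-\bar\kappa\otimes\eta .
\end{equation}
The function $1+(\bar\kappa,(s+L_h)^{-1}\pi_hb)$ converges to $W(s)$ uniformly for $\re s\ge0$. Its modulus is thus at least $\frac12$ for small $h$. The rank-one inversion formula gives $\norm{(s+M)^{-1}}\lesssim\jb s^{-1}$ for $\re s\ge0$. By Plancherel's theorem, $\int_0^\infty\|e^{-\tau M}x\|^2d\tau\lesssim\norm x^2$. The integral formula for the solution of \eqref{eq:lyap} now gives $\norm X\lesssim\norm\eta$.
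\end{proof}

\begin{lemma}\label{lem:linear}
For $v\in\{q,\kappa\}$,
$$\norm{(\Phi(v)-\Phi_h(v))b}\lesssim h^{\min(r,\nu)},\qquad\norm{\Phi(v)-\Phi_h(v)}\lesssim h^{\min(r,\mu)} .$$
\end{lemma}

\begin{proof}
For $x\in H$, put $f_x(s):=(u_v(s),x)$ and $\varepsilon_x(s):=(e_v(s),x)$. Then $\Phi(v)x=f_x(L)v$, and
\begin{equation}\label{eq:three}
((\Phi(v)-\Phi_h(v))x,y)=[f_x,\varepsilon_y]+[f_y,\varepsilon_x]-[\varepsilon_x,\varepsilon_y].
\end{equation}
Let $\norm y\le1$. By Lemma \ref{lem:expansion}, $f_y$ and $f_b$ are bounded combinations of finitely many powers $(1+s)^{-i-1}$, up to remainders $\mathcal O(\jb s^{-1-a})$ and $\mathcal O(\jb s^{-1-a-a'})$ respectively. By \eqref{eq:rational} and Lemma \ref{lem:resolvent}, these powers contribute $\mathcal O(h^{r_*})$ to \eqref{eq:three}. For the other terms we use
\begin{equation}\label{eq:integral}
\int_1^\infty\omega^{-1-p/2}\,\Theta_3(h^2\omega)\,d\omega\lesssim h^{\min(r,p)}\qquad(p>3,\ p\ne r),
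\end{equation}
together with the fact that $\Theta_1$, $\Theta_2$, $\Theta_1^2$ and $\Theta_1\Theta_2$ are at most $\Theta_3$.

For $x=b$, Lemma \ref{lem:resolvent} bounds each term in \eqref{eq:three} by a multiple of
$$h^{r_*}+\int_1^\infty\omega^{-2-2a-a'}\Theta_3(h^2\omega)\,d\omega .$$
This is \eqref{eq:integral} with $p=\nu$, and the first estimate follows. For $\norm x\le1$ the same bound holds with $a'$ replaced by $0$, that is, with $p=\mu$. This proves the second estimate unless $r=\mu$.

Suppose that $r=\mu$, so that $r_*=r\ge5$. The term $[\varepsilon_x,\varepsilon_y]$ is $\mathcal O(h^r)$ because $\Theta_1^2=t^r$ for $t\le1$. If $v=\kappa$, we may replace $a$ by $a+1$ and use \eqref{eq:integral} with $p=\mu+4$. It remains to bound $[f_x,\varepsilon_y]$ for $v=q$. Write $e_q=\rho_q+\theta$, where $\theta=-s(s+L_h)^{-1}\pi_h\rho_q$. For $\chi\in V_h$,
$$|(\rho_q,\chi)|=|\fa(\rho_q,(I-R_h)L^{-1}\chi)|\lesssim hE_q\norm\chi_1 .$$
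Thus $\|L_h^{-1/2}\pi_h\rho_q\|\lesssim hE_q$, and so $\norm\theta\lesssim\min(1,t^{1/2})E_q$. The extra factor $t^{1/2}$ removes the logarithmic divergence in \eqref{eq:integral}, and $\theta$ contributes $\mathcal O(h^r)$.

The contribution of $\rho_q$ is $((I-R_h)\Phi(q)x,y)$. By \eqref{eq:ritz}, it suffices to show that $\norm{f_x(L)q}_\mu\lesssim1$. The functions $(1+L)^{-i-1}q$ are smooth. For $\jb\lambda\asymp2^i$, the remainder of $f_x(\lambda)$ in Lemma \ref{lem:expansion} is at most a multiple of
$$2^{-i(1+a)}c_i,\qquad c_i:=\sum_j2^{-|i-j|/4}\norm{Q_jx}.$$
Young's inequality gives $\sum c_i^2\lesssim1$. By \eqref{eq:tails}, the remainder therefore contributes a bounded element of $\sD(L^{1+2a})=\sD(L^{\mu/2})$.
\end{proof}

\subsection{Lower Bounds}

\begin{lemma}\label{lem:lower}
If $\varphi_q\not\equiv0$, then $\norm{(I-\pi_h)P}\gtrsim h^{\min(r,\mu)}$. If $J\ne0$, then $\norm{(I-\pi_h)\kappa}\gtrsim h^{\min(r,\nu)}$.
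\end{lemma}

\begin{proof}
Fix an integer $D\ge\max(k,\nu)$. Let $d_h(f)$ be the $L^2(\Omega)$ distance from $f$ to the discontinuous piecewise polynomials of degree $D$ on the mesh. This seminorm satisfies $d_h(f)\le\norm{(I-\pi_h)f}$, and $d_h(f)\lesssim h^\sigma\norm f_\sigma$ for $0\le\sigma\le D+1$.

Take $s=h^{-2}$ in Lemma \ref{lem:layer}. The finite sum and the remainder have $d_h=\mathcal O(h^{2m+4})$. Lemma \ref{lem:poly}(a) applies to the boundary layer and gives
\begin{equation}\label{eq:reslower}
\norm{(I-\pi_h)u_q(h^{-2})}\gtrsim h^{2m+7/2}.
\end{equation}
Let $x$ be the unit vector in the direction of $(I-\pi_h)u_q(h^{-2})$. By Proposition \ref{prop:freq}(d),
$$\norm{(I-\pi_h)P}\ge(Px,x)\gtrsim h^{-2}(u_q(h^{-2}),x)^2\gtrsim h^\mu .$$

For the gain, write $\delta^N\log\delta=h^N\psi(\delta/h)+\delta^N\log h$, where $\psi(\tau)=\tau^N\log\tau$. The function $\varphi_q\delta^N$ is smooth. Lemma \ref{lem:gain}(b) and Lemma \ref{lem:poly}(a) give, with some $c>0$,
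$$d_h(\kappa)\ge c\,h^{N+1/2}-\mathcal O(h^{D+1}|\log h|)-\mathcal O(h^{\nu+1/4})\gtrsim h^\nu .$$

If $r<\nu$, then $\kappa\in H^r$ by Lemma \ref{lem:gain}(a). By the bound just proved, $\kappa$ is not a polynomial of degree at most $k$. Lemma \ref{lem:poly}(b) therefore gives the lower bound $h^r$. If $r<\mu$, the same argument applies to some $Px$. Indeed, $\Phi(v)x=f_x(L)v$ lies in $H^r$ for $v\in\{q,\kappa\}$ by Lemma \ref{lem:expansion}, since $v\in H^r$ and the remainder has dyadic blocks of size $\mathcal O(2^{-j\mu/2})$.
\end{proof}

\subsection{Approximation Error}

Lemmas \ref{lem:stability}, \ref{lem:linear} and \ref{lem:lower} together prove our first main result.

\begin{theorem}\label{thm:heat}
In the setting of \S\ref{sec:heatdef}, let $q\in\sS_m$ and $b\in\sS_\ell$ with $m,\ell\ge0$, and let $k\ge1$. For all sufficiently small $h$,
$$
\norm{P-P_h}_{\sL(L^2)}\lesssim h^{\min(k+1,\;4m+5)},\qquad
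\norm{\kappa-\kappa_h}_{L^2}\lesssim h^{\min(k+1,\;4m+2\ell+13/2)} .
$$
If $\partial_\nb\Lambda^mq\not\equiv0$, the reverse of the first inequality holds, even with $P_h$ replaced by any operator with range in $V_h$. If $\int_\Gamma(\partial_\nb\Lambda^mq)(\partial_\nb\Lambda^\ell b)\ne0$, the reverse of the second holds, even with $\kappa_h$ replaced by any element of $V_h$.
\end{theorem}

\begin{remark}
Let $b=q\in\sS_m\setminus\sS_{m+1}$. Then $J>0$, so the gain has the optimal order exactly when $k\le6m+5$, and the operator exactly when $k\le4m+4$. In contrast, for any space $K\ni q$ the right side of \eqref{eq:cheung} is at least $\norm{e_q(h^{-2})}/\norm q_K$ once $h^{-2}\geq\alpha$. By \eqref{eq:reslower} it is $\gtrsim h^{2m+7/2}$, so it can give the optimal order only for $k\le2m+2$.
\end{remark}

\begin{remark}
If $b$ has compact support in $\Omega$, then $\ell$ is arbitrary. The gain then has the optimal order for every $k$ and every smooth $q$, although the order of the operator stops at $5$ when $\partial_\nb q\not\equiv0$.
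\end{remark}

The Gaussian experiment of \cite{Cheung} takes place on a square. For low degrees the corners cause no difficulty.

\begin{corollary}
Let $\Omega$ be a square, let $b,q\in C^\infty(\overline\Omega)$, and let $V_h$ consist of tensor product elements of degree $k\le2$ on a uniform mesh. Then $\norm{P-P_h}+\norm{\kappa-\kappa_h}\lesssim h^{k+1}$.
\end{corollary}

\begin{proof}
Cosine series show that $\sD(L^{\sigma/2})\subset H^\sigma$ and $\norm{Q_jq}\lesssim2^{-3j/4}$. The last bound also holds for $\kappa=Y(L)q$. For $v\in\{q,\kappa\}$ and $\sigma\in\{2,r\}$, it follows that
$$\norm{e_v(s)}\lesssim h^\sigma\norm{u_v(s)}_\sigma\lesssim h^\sigma\jb s^{\sigma/2-7/4}.$$
With $\sigma=r$, \eqref{eq:rational} and Lemma \ref{lem:expansion} bound the first two terms of \eqref{eq:three} by $\mathcal O(h^r)$ for unit vectors $x,y$. With $\sigma=2$, the third term is $\mathcal O(h^4)$. The proof of Lemma \ref{lem:stability} is unchanged.
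\end{proof}

The slope $0.9$ in that experiment is therefore not the asymptotic order of the exactly integrated Galerkin scheme.

\section{An Order Barrier for a Weakly Damped Wave System}\label{sec:wave}

\subsection{Problem Definition}\label{sec:wavedef}

Now let $L=-\partial_x^2$ on $(0,1)$ with Dirichlet conditions, and fix $0<\gamma<2\pi$. Write $\one$ for the constant function. On $H=H_0^1\times L^2$, with the norm $(\norm{v'}^2+\norm w^2)^{1/2}$, we take
$$A(v,w)=(w,-Lv-\gamma w),\qquad B=(0,\one),\qquad C(v,w)=\int_0^1v\,dx .$$
Let $V_h\subset H^1_0$ consist of the continuous piecewise polynomials of degree $k\ge3$ on a quasi-uniform mesh with largest cell size $h$. The Galerkin system on $H_h:=V_h\times V_h$ has $L_h$ in place of $L$, and $B_h=(0,\pi_h\one)$.

As in \cite{Cheung}, the gains are represented through the $L^2$ pairing:
$$\sK(v,w)=(\kappa^1,v)+(\kappa^2,w),\qquad\sK_h(v,w)=(\kappa_h^1,v)+(\kappa_h^2,w),\qquad\kappa_h^1,\kappa_h^2\in V_h .$$
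A priori, $\kappa^1\in H^{-1}$ and $\kappa^2\in L^2$. We will estimate
$$\sE_h:=\sup\{|(\sK-\sK_h)x|:x\in H_h,\ \norm x_H\le1\},$$
so our lower bounds do not depend on how $\sK_h$ is extended from $H_h$ to $H$.

Put $z:=s^2+\gamma s$ and $p:=\sqrt z$. Abbreviate $U:=u_\one(z)$, $e:=e_\one(z)$, $\rho:=\rho_\one(z)$ and $U_h:=U-e$. Then $(s-A)^{-1}B=(U,sU)$, and
\begin{equation}\label{eq:U}
U=\frac1{p^2}\Big(1-\frac{\cosh p(x-\frac12)}{\cosh(p/2)}\Big),\qquad
G=\frac1{p^2}-\frac{2\tanh(p/2)}{p^3},\qquad W=1+(\kappa^1+s\kappa^2,U).
\end{equation}
For $\re s\ge0$ and $|s|\ge1$ we have $|p|\asymp|s|$ and $\re p\gtrsim1$. Whenever $\re p\gtrsim1$,
\begin{equation}\label{eq:Ubound}
\norm{U-\one/z}_\sigma\lesssim|p|^{\sigma-2}(\re p)^{-1/2},\qquad\sigma=0,\dots,4 .
\end{equation}

Let $(\lambda_j,\phi_j)$ be the orthonormal eigenpairs of $L$, and put
$$q_j:=(\one,\phi_j),\qquad s_j:=\gamma/2+\ii(\lambda_j-\gamma^2/4)^{1/2}.$$
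Then $s_j^2-\gamma s_j+\lambda_j=0$ and $|s_j|^2=\lambda_j$. The pair $(\phi_j,-s_j\phi_j)$ is an eigenvector of $A$ with eigenvalue $-s_j$. Proposition \ref{prop:freq}(b) gives
\begin{equation}\label{eq:coeff}
(\kappa^1,\phi_j)-s_j(\kappa^2,\phi_j)=q_jY(s_j).
\end{equation}
The same relation holds for the Galerkin system.

\subsection{Smoothness of the Functional Gain}

\begin{lemma}\label{lem:smooth}
The functions $\kappa^1$ and $\kappa^2$ belong to $C^\infty[0,1]$. Moreover $\kappa^1+L^{-1}\one\in\sD(L^2)$ and $\kappa^2\in\sD(L^2)$.
\end{lemma}

\begin{proof}
Here $\lambda_j=j^2\pi^2$, and $q_j=0$ for even $j$. Call a sequence indexed by odd $j$ \emph{expandable to order $n$} if it equals a real polynomial in $1/s_j$ up to $\mathcal O(j^{-n})$.

At $s=s_j$ with $j$ large, $p=s(1+\gamma/s)^{1/2}$ and $\ii j\pi=s(1-\gamma/s)^{1/2}$. Thus $p-\ii j\pi$ is a convergent real power series in $1/s$ with constant term $\gamma$. For odd $j$, $\tanh(p/2)=\coth((p-\ii j\pi)/2)$. By \eqref{eq:U}, $G(s_j)$ is expandable to every order, with leading term $s_j^{-2}$.

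Let $\mathcal P$ be the span of the polynomials $L^{-i}\one$, $i\ge1$. We prove by induction that $\kappa^1,\kappa^2\in\mathcal P+\sD(L^n)$ for all $n\ge1$. For $n=1$, take real and imaginary parts in \eqref{eq:coeff} and use $|Y(s_j)|\le|G(s_j)|\lesssim j^{-2}$.

Assume the claim for $n$. By the resolvent identity, $(L^{-i}\one,U)$ is $(-z)^{-i}G$ plus a real polynomial in $1/z$ without constant term. For real $f\in\sD(L^n)$, the number $(f,U)$ is such a polynomial plus $(-z)^{-n}(L^nf,U)$, and the last term is $\mathcal O(j^{-2n-2})$ at $s=s_j$. Hence $W(s_j)$ is expandable to order $2n+1$, with leading term $1$. So $Y(s_j)$ is expandable to order $2n+3$, with leading term $s_j^{-2}$.

The relation $1/s_j=(\gamma-s_j)/\lambda_j$ shows that $s_j^{-i}=\alpha_i-s_j\beta_i$, where $\alpha_i$ and $\beta_i$ are the real polynomials in $1/\lambda_j$ given by
$$\alpha_2=-\lambda_j^{-1}+\gamma^2\lambda_j^{-2},\qquad\beta_2=\gamma\lambda_j^{-2},\qquad\alpha_{i+1}=\gamma\alpha_i/\lambda_j-\beta_i,\qquad\beta_{i+1}=\alpha_i/\lambda_j .$$
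In \eqref{eq:coeff}, the polynomial part of $Y$ therefore contributes elements of $\mathcal P$. The remainder contributes elements of $\sD(L^{n+1})$. This completes the induction and proves smoothness. The last two claims follow because all of these polynomials except $\alpha_2$ are divisible by $\lambda_j^{-2}$.
\end{proof}

In particular, \eqref{eq:U} and \eqref{eq:Ubound} give, for $\re s\ge0$,
\begin{equation}\label{eq:WY}
W(s)=1+\mathcal O(\jb s^{-1}),\qquad Y(s)=(1+s)^{-2}+\mathcal O(\jb s^{-3}).
\end{equation}

\subsection{An Upper Bound}

From now on, $\lambda_j,\phi_j,q_j,s_j$ refer to the \emph{discrete} operator $L_h$. We have $\pi^2\le\lambda_j\lesssim h^{-2}$ and $G_h=\sum_jq_j^2/(z+\lambda_j)$. For real $z>0$,
\begin{equation}\label{eq:mass}
\sum_j\frac{q_j^2\lambda_j}{z+\lambda_j}\le1-zG_h=\min_{\chi\in V_h}\Big(\norm{\one-\chi}^2+\frac{\norm{\chi'}^2}z\Big)\le8(z^{-1/2}+h).
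\end{equation}
For the last step, take the piecewise linear interpolant of $\min(1,x/\xi,(1-x)/\xi)$ with $\xi=z^{-1/2}+h$.

\begin{lemma}\label{lem:transfer}
For $0\le\re s\le\gamma/2$,
$$|G(s)-G_h(s)|\lesssim\jb s^{-2}\min(1,h\jb s)^4 .$$
For $\re s=\gamma/2$, we have $|1/W(s)-1/W_h(s)|\lesssim h^{7/2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:galerkin}, $G-G_h=\fa(\rho,\rho)+z(e,\rho)$. For $|s|\le1$ this is $\mathcal O(h^6)$. If $h|s|$ is so large that $|z|\ge2\norm{L_h}$, then $G$ and $G_h$ are both $\mathcal O(|s|^{-2})$. It remains to treat $1\le|s|\lesssim1/h$.

Regard $G$ and $G_h$ as functions of $p$, and put
$$Z:=p-p^3G=2\tanh(p/2),\qquad Z_h:=p-p^3G_h=(1-\norm{\pi_h\one}^2)\,p+\sum_j\frac{q_j^2\lambda_j\,p}{p^2+\lambda_j}.$$
With $\tau:=h^4|p|^5$, we must show that $|Z-Z_h|\lesssim\tau$.

Let $\re p\gtrsim1$ and $|p|\lesssim1/h$. Since $|p^2+\lambda|\ge|p|\re p$ for $\lambda\ge0$, \eqref{eq:galerkin} gives $\norm e\le2|p|\norm\rho/\re p$. By \eqref{eq:ritz} and \eqref{eq:Ubound} with $\sigma=4$,
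\begin{equation}\label{eq:Z}
|Z-Z_h|\lesssim|p|^3\Big(h^{-2}+\frac{|p|^3}{\re p}\Big)\frac{h^8|p|^4}{\re p}\lesssim\frac\tau{\re p}+\Big(\frac\tau{\re p}\Big)^2 .
\end{equation}
This settles the case $\tau\le1$.

If $\tau>1$, apply \eqref{eq:Z} at the point $p+\tau$. Its modulus is comparable to $|p|$ because $\tau\lesssim|p|$. We obtain $|Z_h(p+\tau)|\lesssim1$. The function $Z_h$ maps the right half-plane into itself, so the Schwarz--Pick lemma gives $|Z_h'|\le|Z_h|/\re p$. Integration along the horizontal segment yields
$$|Z_h(p)|\le(1+\tau/\re p)\,|Z_h(p+\tau)|\lesssim\tau .$$
Since $Z$ is bounded, the first estimate follows.

On the imaginary axis we now have
$$\big|\log(1+|G|^2)-\log(1+|G_h|^2)\big|\lesssim\min(h^4,\jb s^{-4}).$$
The right side has $L^2$ norm $\mathcal O(h^{7/2})$. Proposition \ref{prop:freq}(c) and the Cauchy--Schwarz inequality give $|\log W-\log W_h|\lesssim h^{7/2}$ for $\re s=\gamma/2$. Both logarithms have nonnegative real part, so the second estimate follows.
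\end{proof}

\begin{lemma}\label{lem:waveupper}
We have $\sE_h\lesssim h^{7/2}$.
\end{lemma}

\begin{proof}
By Cauchy's formula and Proposition \ref{prop:freq}(b), $\sK x=[Y,C(\cdot-A)^{-1}x]$ for eigenvectors $x$. By density this holds for all $x\in H$. On $H_h$, define the intermediate functional
$$\widetilde\sK_hx:=[Y,C(\cdot-A_h)^{-1}x].$$

We first compare $\sK$ with $\widetilde\sK_h$. Let $x=(v,w)\in H_h$ have norm $1$, and write $(\hat v,\hat w):=(s-A_h)^{-1}x$. Then $(z+L_h)\hat v=(s+\gamma)v+w$. The energy identity and Plancherel's theorem give $\int\norm{\hat w(\ii\omega)}^2d\omega\le\pi/\gamma$. By \eqref{eq:galerkin},
$$
\varepsilon(s):=C(s-A)^{-1}x-C(s-A_h)^{-1}x=(e,(z+L_h)\hat v)=(\rho,L_h\hat v)=(\rho,w-(s+\gamma)\hat w).
$$
For $\re s\ge0$, \eqref{eq:ritz} and \eqref{eq:Ubound} give $\norm\rho\lesssim\jb s^{-2}\min((h\jb s)^4,h\jb s)$. Now insert \eqref{eq:WY} into $[Y,\varepsilon]$. By \eqref{eq:rational}, the term $(1+s)^{-2}$ contributes $\mathcal O(h^4)$. With $s=\ii\omega$, the rest is at most a multiple of
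$$
\int\jb s^{-2}\norm\rho\big(\jb s^{-1}+\norm{\hat w}\big)d\omega\lesssim\Big(\int\jb s^{-4}\norm\rho^2d\omega\Big)^{1/2}\lesssim h^{7/2}.
$$

Next we compare $\widetilde\sK_h$ with $\sK_h$. Their difference is a real functional that takes the value $q_j(Y-Y_h)(s_j)$ on $(\phi_j,-s_j\phi_j)$. For real $\alpha,\beta$ we have $|\alpha-s_j\beta|^2\asymp\alpha^2+\lambda_j\beta^2$, because $\gamma<2\pi$. Hence
$$\|\widetilde\sK_h-\sK_h\|_{\sL(H_h,\mathbb R)}^2\asymp\sum_j\lambda_j^{-1}q_j^2\,|(Y-Y_h)(s_j)|^2 .$$
Group the terms by $R\le|s_j|<2R$, with $R$ dyadic and $1\le R\lesssim1/h$. In each group, $\sum q_j^2\lesssim1/R$ by \eqref{eq:mass}, and $|Y-Y_h|\lesssim R^{-2}((hR)^4+h^{7/2})$ by Lemma \ref{lem:transfer}. The sum is therefore at most a multiple of $\sum_RR^{-7}((hR)^8+h^7)\lesssim h^7$.
\end{proof}

\subsection{Lower Bounds}

The gain is smooth, so a lower bound cannot come from approximation theory. Instead we compare the exact and discrete return difference identities at the real point $s=1/h$. A positive term of size $h^6$ survives, and only an error in the gain can balance it.

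\begin{lemma}\label{lem:wavelower}
For every quasi-uniform family of meshes, $\sE_h\gtrsim h^{9/2}$.
\end{lemma}

\begin{proof}
Let $s=1/h$ and $z_\pm=s^2\pm\gamma s$. A subscript $\pm$ denotes evaluation at $\pm s$, or equivalently at $z_\pm$.

\emph{Step 1: the transfer function error.} Put $g(z):=(\one,e)=G-G_h$. On the disc $|z-s^2|\le s^2/2$ we have $\re p\asymp|p|\asymp1/h$. There \eqref{eq:ritz}, \eqref{eq:galerkin} and \eqref{eq:Ubound} give
\begin{equation}\label{eq:disc}
\norm e+h\norm\rho_1\lesssim h^{5/2},\qquad|g|\lesssim h^3 .
\end{equation}
By Galerkin orthogonality, $g_\pm=z_\pm\norm{e_\pm}^2+\|e_\pm'\|^2$. On the first cell, whose length is comparable to $h$, the function $1-z_\pm U_\pm$ equals $e^{-x/h}+\mathcal O(h)$. Its $L^2$ distance there from the polynomials of degree $k$ is thus $\gtrsim h^{1/2}$. Hence $\norm{e_\pm}\gtrsim h^{5/2}$ and
\begin{equation}\label{eq:gpos}
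g_\pm\gtrsim h^3 .
\end{equation}

\emph{Step 2: the exact gain applied to $e$.} Let $f$ be smooth and $\zeta:=(I-R_h)L^{-1}f$. Galerkin orthogonality with the test function $R_hL^{-1}f$ gives, on the disc,
$$(L^{-1}f,e)=-\frac{(f,e)}z+(\zeta,e)+\frac{\fa(\zeta,\rho)}z=-\frac{(f,e)}z+\mathcal O(h^{13/2}).$$
Here we used $k\ge3$ and \eqref{eq:disc}. Applying this twice gives $(L^{-2}f,e)=\mathcal O(h^{13/2})$. By Lemma \ref{lem:smooth},
$$(\kappa^1,e)=g/z+\mathcal O(h^{13/2}),\qquad(\kappa^2,e)=\mathcal O(h^{13/2}).$$
If an analytic function is $\mathcal O(h^\sigma)$ on the disc, then by Cauchy's estimate its values at $z_+$ and $z_-$ differ by $\mathcal O(h^{\sigma+1})$. So $g_+-g_-=\mathcal O(h^4)$, and the numbers $D_\pm:=(\kappa^1\pm s\kappa^2,e_\pm)$ satisfy
\begin{equation}\label{eq:D}
D_\pm=\mathcal O(h^5),\qquad D_+-D_-=\mathcal O(h^{11/2}),\qquad D_++D_-=\frac{g_+}{z_+}+\frac{g_-}{z_-}+\mathcal O(h^{13/2}).
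\end{equation}

\emph{Step 3: the error of the gain.} Let $x_\pm:=(U_{h,\pm},\pm sU_{h,\pm})\in H_h$ and $\eta_\pm:=(\sK_h-\sK)x_\pm$. Then
$$W_{h,\pm}=W_\pm-D_\pm+\eta_\pm .$$
By \eqref{eq:Ubound} and Step 1, $\|U_{h,\pm}'\|\lesssim h^{3/2}$ and $\norm{U_{h,\pm}-h^2\pi_h\one}\lesssim h^{5/2}$. Thus $x_\pm=\pm hB_h+\mathcal O(h^{3/2})$ in $H_h$, and
\begin{equation}\label{eq:eta}
\eta_\pm=\mathcal O(h\sE_h),\qquad\eta_++\eta_-=\mathcal O(h^{3/2}\sE_h).
\end{equation}

\emph{Step 4: comparison.} Since $z(\kappa^2,U)=(\kappa^2,\one)-(L\kappa^2,U)$, we have $W_\pm=1\pm h(\kappa^2,\one)+\mathcal O(h^2)$. Combining this with \eqref{eq:D}, \eqref{eq:eta} and $\sE_h\lesssim1$, we find
$$W_{h,+}W_{h,-}-W_+W_-=-\frac{g_+}{z_+}-\frac{g_-}{z_-}+\mathcal O(h^{13/2}+h^{3/2}\sE_h).$$
By \eqref{eq:U}, $G_\pm=1/z_\pm-2h^3+\mathcal O(h^4)$, so
$$G_{h,+}G_{h,-}-G_+G_-=-\frac{g_+}{z_-}-\frac{g_-}{z_+}+2h^3(g_++g_-)+g_+g_-+\mathcal O(h^7).$$
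The two left sides are equal by Proposition \ref{prop:freq}(a). Also $(g_+-g_-)(z_+^{-1}-z_-^{-1})=\mathcal O(h^7)$. Therefore
$$2h^3(g_++g_-)+g_+g_-\lesssim h^{13/2}+h^{3/2}\sE_h .$$
By \eqref{eq:gpos}, the left side is $\gtrsim h^6$. The lemma follows.
\end{proof}

A full order more is lost if one high discrete mode is strongly coupled to the actuator. Short cells at the ends of the string produce such a mode.

\begin{lemma}\label{lem:badmesh}
There is $\epsilon=\epsilon(k)\in(0,1)$ with the following property. On the meshes whose two end cells have length $\epsilon h$ and whose other cells have length $h$, we have $\sE_h\gtrsim h^{7/2}$.
\end{lemma}

\begin{proof}
The functions in $V_h$ that vanish on both end cells form a subspace of codimension $2k$. On it, $\norm{\chi'}^2\le c_1h^{-2}\norm\chi^2$ with $c_1=c_1(k)$. By the min-max principle, at most $2k$ eigenvalues exceed $c_1h^{-2}$. By \eqref{eq:mass} with $z=c_1h^{-2}$, the other eigenvalues satisfy $\sum q_j^2\lambda_j\le c_2/h$, where $c_2\geq1$ depends only on $k$.

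Let $f:=\one-\pi_h\one$. Comparison with the piecewise linear function equal to $1$ at all interior nodes gives $\norm f^2\le\epsilon h$. Since $1=f(0)^2\le\norm f^2+2\norm f\norm{f'}$,
$$\sum_jq_j^2\lambda_j=\norm{f'}^2\ge\frac1{16\epsilon h}.$$
Fix $\epsilon:=1/(32c_2)$. Then one of the eigenvalues above $c_1h^{-2}$ has $q_j^2\lambda_j\ge c_2/(2kh)$. For this $j$, we have $\lambda_j\asymp h^{-2}$ and $q_j^2\gtrsim h$.

At $s=s_j$ we have $z+\lambda_j=2\gamma s_j$. All terms of $\im G_h$ have the same sign, so
$$|\im G_h(s_j)|\ge\frac{q_j^2\im s_j}{2\gamma\lambda_j}\gtrsim h^2 .$$
By Lemma \ref{lem:transfer} and \eqref{eq:WY}, $G_h(s_j)=\mathcal O(h^2)$ and $1/W_h(s_j)=1+\mathcal O(h)$. Hence $|\im Y_h(s_j)|\gtrsim h^2$. The imaginary part of the discrete relation \eqref{eq:coeff} gives
$$|(\kappa_h^2,\phi_j)|=\frac{|q_j|\,|\im Y_h(s_j)|}{\im s_j}\gtrsim h^{7/2}.$$
On the other hand, $\kappa^2=L^{-2}f_0$ with $f_0$ smooth. Two applications of \eqref{eq:ritz} give $\norm{\kappa^2-L_h^{-2}\pi_hf_0}\lesssim h^4$, so $(\kappa^2,\phi_j)=\mathcal O(h^4)$. Testing $\sK-\sK_h$ on $(0,\phi_j)$ completes the proof.
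\end{proof}

\subsection{Approximation Error}

\begin{theorem}\label{thm:wave}
Consider the wave system of \S\ref{sec:wavedef}, with $0<\gamma<2\pi$ and elements of degree $k\ge3$.
\begin{enumerate}[(a)]
\item The gains $\kappa^1,\kappa^2$ belong to $C^\infty[0,1]\cap H_0^1$, and their $L^2$ distance from $V_h$ is $\mathcal O(h^{k+1})$.
\item For every quasi-uniform family of meshes and all sufficiently small $h$,
$$h^{9/2}\lesssim\norm{\sK-\sK_h}_{\sL(H,\mathbb R)}\lesssim h^{7/2}.$$
\item There is a quasi-uniform family, depending on $k$, for which $\norm{\sK-\sK_h}_{\sL(H,\mathbb R)}\asymp h^{7/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma \ref{lem:smooth} and \eqref{eq:ritz}. Let $\pi_h$ act on both components of the state. It is bounded on $H$ uniformly in $h$, because the meshes are quasi-uniform. We have $\sK_h=\sK_h\pi_h$, and $\norm{\sK(I-\pi_h)}\lesssim h^{k+1}$ by (a). Thus
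$$\sE_h\le\norm{\sK-\sK_h}\lesssim\sE_h+h^{k+1}.$$
Lemmas \ref{lem:waveupper}, \ref{lem:wavelower} and \ref{lem:badmesh} give (b) and (c).
\end{proof}

\section{Conclusion}

For the algebraic Riccati equation, the compatibility conditions of \cite{Cheung} cannot be dropped at all degrees in either model problem. In the thermal problem they can be weakened a great deal, and Theorem \ref{thm:heat} gives the exact number needed for nondegenerate data. There the Galerkin method attains the best order that the finite element space allows. In the wave example the space allows the order $k+1$, and it is the Galerkin method that stops at an order between $7/2$ and $9/2$.

Our results do not cover finite horizons, several inputs or outputs, or graded meshes. We also do not know whether some quasi-uniform family attains the order $9/2$ in Theorem \ref{thm:wave}.

\begin{thebibliography}{99}

\bibitem{BIW} H.~T. Banks, K.~Ito and C.~Wang, Exponentially stable approximations of weakly damped wave equations, in \emph{Estimation and Control of Distributed Parameter Systems}, Birkh\"auser, 1991.

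\bibitem{BK} H.~T. Banks and K.~Kunisch, The linear regulator problem for parabolic systems, \emph{SIAM J. Control Optim.} 22 (1984).

\bibitem{BC} J.~A. Burns and J.~Cheung, Optimal convergence rates for Galerkin approximation of operator Riccati equations, \emph{Numer. Methods Partial Differential Equations} 38 (2022).

\bibitem{CW} F.~M. Callier and J.~Winkin, LQ-optimal control of infinite-dimensional systems by spectral factorization, \emph{Automatica} 28 (1992).

\bibitem{Cheung} J.~Cheung, On the approximation of operator-valued Riccati equations in Hilbert spaces, arXiv:2308.10130.

\bibitem{CZ} R.~F. Curtain and H.~Zwart, \emph{An Introduction to Infinite-Dimensional Linear Systems Theory}, Springer, 1995.

\bibitem{HSA} E.~Hansen, T.~Stillfjord and T.~{\AA}berg, Convergence analysis of a full discretization of operator-valued differential Riccati equations, arXiv:2604.25411.

\bibitem{Ito} K.~Ito, Strong convergence and convergence rates of approximating solutions for algebraic Riccati equations in Hilbert spaces, in \emph{Distributed Parameter Systems}, Springer, 1987.

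\bibitem{Kalman} R.~E. Kalman, When is a linear control system optimal?, \emph{J. Basic Engineering} 86 (1964).

\bibitem{KK} M.~Kroller and K.~Kunisch, Convergence rates for the feedback operators arising in the linear quadratic regulator problem governed by parabolic equations, \emph{SIAM J. Numer. Anal.} 28 (1991).

\bibitem{LT} I.~Lasiecka and R.~Triggiani, \emph{Control Theory for Partial Differential Equations: Continuous and Approximation Theories I}, Cambridge University Press, 2000.

\bibitem{LXX} Q.~Lin, H.~Xie and J.~Xu, Lower bounds of the discretization error for piecewise polynomials, \emph{Math. Comp.} 83 (2014).

\bibitem{MPS} A.~M{\aa}lqvist, A.~Persson and T.~Stillfjord, Multiscale differential Riccati equations for linear quadratic regulator problems, \emph{SIAM J. Sci. Comput.} 40 (2018); arXiv:1706.04380.

\bibitem{Thomee} V.~Thom\'ee, \emph{Galerkin Finite Element Methods for Parabolic Problems}, 2nd ed., Springer, 2006.

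\bibitem{VL} M.~I. Vishik and L.~A. Lyusternik, Regular degeneration and boundary layer for linear differential equations with small parameter, \emph{Uspekhi Mat. Nauk} 12 (1957).

\bibitem{Zuazua} E.~Zuazua, Propagation, observation, and control of waves approximated by finite difference methods, \emph{SIAM Rev.} 47 (2005).

\end{thebibliography}

\appendix
\section{Technical Lemmas}

We use the notation of \S\ref{sec:heatdef}. The first lemma is the leading step of the classical boundary layer construction \cite{VL}.

\begin{lemma}\label{lem:layer}
Let $v\in\sS_m$ and $\varphi:=\partial_\nb\Lambda^mv$. For $\re s\ge0$ and $|s|\ge1$,
$$u_v(s)=\sum_{i=0}^m(-1)^is^{-i-1}\Lambda^iv-(-1)^ms^{-m-3/2}\varphi\,e^{-\sqrt s\,\delta}+\varrho(s).$$
For each $\sigma\ge0$, the middle term has $H^\sigma$ norm $\mathcal O(|s|^{\sigma/2-m-7/4})$, and $\norm{\varrho(s)}_\sigma\lesssim|s|^{\sigma/2-m-2}$. Moreover $\norm{Q_jv}\lesssim2^{-j(m+3/4)}$.
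\end{lemma}

\begin{proof}
The identity $u_v=\sum_{i<m}(-1)^is^{-i-1}L^iv+(-s)^{-m}u_{L^mv}$ reduces the lemma to $m=0$. Since $\re\sqrt s\ge(|s|/2)^{1/2}$, we have $\|\varphi e^{-\sqrt s\delta}\|_\sigma\lesssim|s|^{\sigma/2-1/4}$. By construction $\partial_\nb\varrho=0$, and
$$(s+L)\varrho=f:=-s^{-1}\Lambda v+s^{-3/2}(s+\Lambda)(\varphi e^{-\sqrt s\,\delta}).$$
As $|\nabla\delta|=1$, the terms of order $s$ in $(s+\Lambda)(\varphi e^{-\sqrt s\delta})$ cancel. Hence $\norm f_\sigma\lesssim|s|^{\sigma/2-1}$. We have $\norm\varrho\le\norm f/|s|$, and elliptic regularity gives $\norm\varrho_{\sigma+2}\lesssim\norm f_\sigma+|s|\norm\varrho_\sigma$. The bound on $\varrho$ follows by induction and interpolation. Finally, $L(s+L)^{-1}v=v-su_v$ has norm $\mathcal O(|s|^{-3/4})$. The choice $s=2^j$ gives the last claim.
\end{proof}

\begin{lemma}\label{lem:expansion}
Suppose that $\norm{Q_jv}\norm{Q_jx}\lesssim2^{-j\vartheta}$, where $\vartheta>0$ is not an integer, and let $n=\lceil\vartheta\rceil$. There are $c_i=\mathcal O(1)$ such that, for $\re s\ge0$,
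$$
\Big|(u_v(s),x)-\sum_{i=0}^{n-1}\frac{c_i}{(1+s)^{i+1}}\Big|\lesssim\jb s^{-n}\sum_j\frac{2^{jn}\norm{Q_jv}\norm{Q_jx}}{\jb s+2^j}\lesssim\jb s^{-1-\vartheta}.
$$
\end{lemma}

\begin{proof}
In the spectral expansion of $(u_v(s),x)$, insert
$$\frac1{s+\lambda}=\sum_{i=0}^{n-1}\frac{(1-\lambda)^i}{(1+s)^{i+1}}+\frac{(1-\lambda)^n}{(1+s)^n(s+\lambda)} .$$
The series that define the $c_i$ converge because $i<\vartheta$. For the remainder, use $|s+\lambda|\gtrsim\jb s+\lambda$ for $\lambda\ge\beta$, and $0<n-\vartheta<1$.
\end{proof}

Part (b) of the last lemma is a known saturation property; see \cite{LXX}.

\begin{lemma}\label{lem:poly}
\leavevmode
\begin{enumerate}[(a)]
\item Let $\psi$ be continuous on $[0,\infty)$, real analytic on $(0,\infty)$, and not a polynomial. Let $0\not\equiv\varphi\in C^\infty(\Gamma)$, and fix $D$. Then the $L^2(\Omega)$ distance from $\varphi\,\psi(\delta/h)$ to the discontinuous piecewise polynomials of degree $D$ is $\gtrsim h^{1/2}$.
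\item If $f\in H^r(\Omega)$ is not a polynomial of degree at most $k$, then $\norm{(I-\pi_h)f}\gtrsim h^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $y\in\Gamma$, consider the segment $\{y-\tau h\nb(y):1\le\tau\le2\}$. It meets at most $n_0$ cells, with $n_0$ independent of $h$ and $y$, and it meets each in an interval. So for almost every $y$, a given piecewise polynomial is a polynomial in $\tau$ on some interval $I\subset[1,2]$ of length $1/n_0$. The distance in $L^2(I)$ from $\psi$ to the polynomials of degree $D$ is positive and depends continuously on $I$. It thus has a positive minimum. The squared error on the segment is therefore $\gtrsim h\,\varphi(y)^2$. Integrate over $\Gamma$ in normal coordinates.

(b) Choose a ball compactly contained in $\Omega$ on which the $H^r$ seminorm of $f$ is positive. On the cells that meet this ball, let $\Pi$ be the cellwise $L^2$ projection onto polynomials of degree $r$, and let $|\cdot|_{r,h}$ be the broken $H^r$ seminorm. For $\chi\in V_h$, the inverse inequality gives
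$$|\Pi f|_{r,h}=|\Pi(f-\chi)|_{r,h}\lesssim h^{-r}\norm{f-\chi}.$$
By the stability of $\Pi$ and the density of smooth functions, $|f-\Pi f|_{r,h}\to0$. Hence the left side is bounded below for small $h$.
\end{proof}

\end{document}
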